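# The Noise Dimension of Smooth Conditional Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

By the noise-outsourcing lemma, one noise variable suffices to generate any conditional distribution. We determine how many are needed when the generator must be smooth. Consider Gaussian conditional distributions, with $d\ge2$ predictors and $q$ responses, that have an infinitely smooth generator with square-integrable derivative norms when the noise is unrestricted. Let $s=k+\alpha$, where $k\ge1$ is an integer and $0<\alpha<1$. We show that the noise dimension required by a locally $s$-Hölder generator is, in the worst case,
$$\alpha\,q\,d^k/k!+O(q\,d^{k-1}).$$
The lower bound holds for all reference distributions and all generators, linear or not. The matching upper bound uses a singular reference distribution. With standard normal noise we come within a factor $1/\alpha$ of the leading term. We also construct a scalar Gaussian response with three predictors that has an infinitely smooth generator only if the noise is infinite-dimensional. The variances in our examples vanish on null sets. For generators with a fixed Hölder bound, the obstruction persists for small positive variances and for approximate sampling.

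## 1 Introduction

A conditional generator describes the dependence of a response $Y\in\mathbb R^q$ on a predictor $X\in\mathbb R^d$ by a single function $G$. The requirement is that $G(\eta,x)\sim P_{Y|X=x}$, where $\eta\in\mathbb R^m$ has a known reference distribution. Zhou, Jiao, Liu and Huang (2021) treat $G$ as a generalized regression function and estimate it with neural networks. Their Lemma 2.1, a form of the noise-outsourcing lemma (Kallenberg, 2002), gives a measurable $G$ for every $m\ge1$. Their consistency theorem assumes, in condition (A1), that $G$ is continuous and bounded. They study the choice of $m$ by experiment and leave convergence rates open.

Rates are usually derived from a Hölder condition on the target function. In this paper we ask how far the representation can be strengthened in that direction. Beyond one derivative, $m$ can no longer be chosen freely. Even for a Gaussian response, it may have to be proportional to the number of Taylor coefficients of $G$ in $x$. For example, with $d=30$, $q=1$ and smoothness $2.5$, the worst-case noise dimension lies between $218$ and $280$, although $(X,Y)$ has dimension $31$.

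Regular representations of Markov kernels have a long history. Blumenthal and Corson (1970), Quas (1991) and Jost, Kell and Rodrigues (2015) give sufficient conditions for representation by continuous or smooth random maps. The role of the noise dimension in unconditional generation is studied by Bailey and Telgarsky (2018), Tan, Zhou and Lin (2024) and Wang et al. (2025). These three works compare $m$ with the dimension of the response or of its support. Chai, Fan and Gu (2026) obtain rates for a scalar response under assumptions on its conditional quantile function. They remark that a larger $m$, possibly depending on $d$, adds flexibility.

The closest earlier work concerns sums of squares. A generator of $N(0,v(x))$ that is linear in standard normal noise is the same thing as an expression of $v$ as a sum of $m$ squares. Fefferman and Phong (1978) and Bony (2005) constructed such expressions with smooth terms. MacDonald (2023) showed that $2^{d^2+d-1}$ squares suffice up to smoothness two, and gave lower bounds. Some forms of degree $2k$ need order $d^k$ squares (Choi, Lam and Reznick, 1995), and the number needed for power series in three variables is unbounded (Choi et al., 1982).

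These lower bounds do not apply to nonlinear generators. By Hermite expansion, the variance of a nonlinear generator can be a sum of infinitely many squares even when $m=1$. In fact, our results show that the linear and nonlinear problems have different answers.

We make three contributions. First, we construct a Gaussian conditional distribution that forces the *joint* law of almost all the $k$th derivatives of every $C^k$ generator at one point. This gives the lower bound. Second, we construct generators that attain its leading term, using a singular reference distribution that depends only on $s$, $d$ and $q$. In the worst case they need asymptotically a fraction $\alpha$ of the noise that linear generators need. Third, we show that below the threshold every Hölder-bounded class of generators stays a positive distance from some model with a smooth, strictly positive conditional density.

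Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds and outline their proofs. Section 5 lists open questions. Complete proofs are in the supplementary material.

## 2 Smooth generative representation of conditional distributions

Let $\mathcal X=[-1,1]^d$. Throughout, $s=k+\alpha$ with an integer $k\ge1$ and $0<\alpha<1$. The $C^s$ norm of a function is the maximum of the supremum norms of its derivatives of order at most $k$ and the $\alpha$-Hölder seminorms of those of order $k$.

A *generator* of $(P_x)_{x\in\mathcal X}$ is a measurable function $G$, together with a random element $\eta$, such that $G(\eta,x)\sim P_x$ for all $x$. It is a *$C^s$ generator with noise dimension $m$* if $\eta$ takes values in $\mathbb R^m$ and
$$G\in C^s([-R,R]^m\times\mathcal X)\quad\text{for every }R>0.$$
The reference distribution $P_\eta$ is arbitrary unless we specify it.

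Let $\mathcal N(d,q)$ be the class of conditional distributions $P_x=N(\mu(x),\Sigma(x))$ on $\mathbb R^q$ that satisfy the following condition.

**(S)** There is a generator, with $\eta$ in an arbitrary measurable space, such that $G(\eta,\cdot)\in C^\infty(\mathcal X)$ and $\mathbb E\|G(\eta,\cdot)\|_{C^j}^2<\infty$ for every $j$.

Define $m^*(s,d,q)$ as the least $m$ such that every member of $\mathcal N(d,q)$ has a $C^s$ generator with noise dimension $m$.

Under (S), the mean $\mu$ is smooth. Put $\mathcal H=L^2(P_\eta)$ and $f(x)y=y^\top\{G(\cdot,x)-\mu(x)\}$ for $y\in\mathbb R^q$. Taylor's formula and the moment bounds show that $f$ is a $C^\infty$ field of linear maps $\mathbb R^q\to\mathcal H$, and
$$\Sigma(x)=f(x)^\top f(x),\tag{1}$$
where $\top$ denotes the adjoint.

Two cases are easy. If $q=1$, then $\mu(x)+\|f(x)\|\eta$ with $\eta\sim N(0,1)$ is a locally Lipschitz generator. If $\Sigma$ is nonsingular everywhere, then $\mu+\Sigma^{1/2}\eta$ is a $C^\infty$ generator with $m=q$. An obstruction for a scalar response must therefore involve smoothness beyond Lipschitz and a variance that vanishes somewhere.

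We write
$$N=\binom{d+k-2}{k},\qquad D_p=q\binom{d+p}{p}.$$
Thus $N$ counts the monomials of degree $k$ in $d-1$ variables, and $D_p$ counts the Taylor coefficients of order at most $p$ of a map $\mathbb R^d\to\mathbb R^q$.

## 3 Lower bound for the noise dimension

Write $x=(u,w)$ with $u\in\mathbb R^{d-1}$ and $w\in\mathbb R$.

**Theorem 3.1.** *Let $d\ge2$ and $q,k\ge1$. There are $C^\infty$ maps $f_1,\dots,f_q:\mathbb R^d\to\mathbb R^N$ such that*
$$\Sigma(x)=\operatorname{diag}(|f_1(x)|^2,\dots,|f_q(x)|^2)$$
*is nonsingular almost everywhere and has the following property. For every generator of $N(0,\Sigma(x))$ with $G(\eta,\cdot)\in C^k(\mathcal X)$, on any noise space,*
$$\xi(\eta):=\big(\partial_u^aG_i(\eta,0)/a!\big)_{i\le q,\ |a|=k}\sim N(0,I_{qN}).\tag{2}$$
*Consequently, for any reference distribution on $\mathbb R^m$:*

*(i) every $C^s$ generator has $m\ge\alpha qN$;*

*(ii) every generator that is $C^k$ in $x$, with $k$th $x$-derivatives locally Lipschitz in $\eta$, has $m\ge qN$.*

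This distribution belongs to $\mathcal N(d,q)$. It has the $C^\infty$ generator $G_i=f_i(x)^\top\eta^{(i)}$ with $qN$ standard normal variables, so (ii) is exact. Part (ii) covers all $C^{k+1}$ generators, and all $C^k$ generators that are affine in $\eta$.

The conclusions of the theorem also hold for the response $(\tanh Y_i)_{i\le q}$. That response has a bounded smooth generator and so satisfies (A1) of Zhou et al. (2021).

**Corollary 3.1.** *For every integer $m_0\ge2$, some member of $\mathcal N(3,1)$ has a $C^\infty$ generator with noise dimension $m_0$ and none with smaller noise dimension. Some member of $\mathcal N(3,1)$ has no $C^\infty$ generator with finite noise dimension.*

The next corollary concerns approximate sampling. Let $X$ be uniform on $\mathcal X$ and independent of $\eta$. Let $P^\tau$ be the law of $(X,Y)$ when $Y\mid X=x\sim N(0,\Sigma(x)+\tau^2I_q)$, with $\Sigma$ as in Theorem 3.1. Let $d_{BL}$ be the bounded Lipschitz distance, which is dominated by the total variation norm and by the Wasserstein distance.

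**Corollary 3.2.** *Let $m<\alpha qN$ and fix a reference distribution on $\mathbb R^m$. Let $\mathcal G$ be bounded in $C^s([-R,R]^m\times\mathcal X)$ for each $R$. Then there is $\delta>0$ such that*
$$d_{BL}(P_{X,G(\eta,X)},P^\tau)\ge\delta\qquad\text{for all }G\in\mathcal G\text{ and }0\le\tau\le\delta.$$
*In particular, no estimator with values in $\mathcal G$ is consistent at any of these $P^\tau$.*

With $q(N+1)$ noise variables, by contrast, the generators $f_i(x)^\top\eta^{(i)}+\tau\eta_i'$ for $0\le\tau\le1$ all lie in one such bounded class.

We now outline the proof of Theorem 3.1. A conditional distribution prescribes the law of $G(\eta,x)$ at one $x$ at a time, whereas a derivative involves several values of $x$. The exception is a point where the variance is zero, since there $G$ is known almost surely.

We therefore place a small cluster of zeros around a test point. The value of $G$ at the test point then equals a divided difference of order $k$, so one linear combination of the $k$th derivatives is nearly normal. Clusters of different shapes are placed in parallel hyperplanes that accumulate at the origin. In the limit they all test the same vector $\xi$, in enough directions to determine its law. Finally, a locally $\alpha$-Hölder image of $\mathbb R^m$ has dimension at most $m/\alpha$.

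## 4 Attainment of the lower bound

**Theorem 4.1.** *Let $d,q\ge1$ and $s=k+\alpha$, with $k\ge1$ an integer and $0<\alpha<1$.*

*(i) Every member of $\mathcal N(d,q)$ has a $C^s$ generator that is affine in $\eta\sim N(0,I_{D_k})$.*

*(ii) Let $m=\lfloor\alpha D_k\rfloor+1+D_{k-1}$. There is a reference distribution on $\mathbb R^m$, depending only on $s,d,q$, with which every member of $\mathcal N(d,q)$ has a $C^s$ generator.*

*In both cases $\mathbb E\|G(\eta,\cdot)\|^2_{C^s(\mathcal X)}<\infty$.*

Combining the two theorems gives our main result.

**Corollary 4.1.** *For $d\ge2$,*
$$\alpha q\binom{d+k-2}{k}\le m^*(s,d,q)\le\alpha q\binom{d+k}{k}+q\binom{d+k-1}{k-1}+1.$$
*Hence $m^*(s,d,q)=\alpha qd^k/k!+O(qd^{k-1})$, with an implied constant depending only on $k$.*

*If the $k$th $x$-derivatives must also be locally Lipschitz in $\eta$, the worst-case noise dimension is $qd^k/k!+O(qd^{k-1})$, and standard normal noise attains this.*

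The construction rests on two lemmas. The first moves covariance, one scale at a time, from a small remainder $g_n$ into a factor $h_n$ of fixed dimension. Between scales the remainder may be shrunk by an arbitrary factor.

**Lemma 4.1.** *Let $f$ be a $C^\infty$ field of linear maps from $\mathbb R^q$ to a real Hilbert space $\mathcal H$, defined on a closed cube in $\mathbb R^d$. Fix an integer $p\ge0$ and $\varrho\in(0,1)$, and put $r_n=\varrho^n$. There are smooth fields $g_n:\mathbb R^q\to\mathcal H\oplus\mathbb R^{D_p}$, $n\ge0$, with the following property.*

*For every sequence $1=S_0\ge S_1\ge\dots>0$ there are smooth $D_p\times q$ matrix fields $h_n$, with $h_n$ depending on the sequence only through $S_0,\dots,S_n$, such that*
$$h_0^\top h_0+g_0^\top g_0=f^\top f,\qquad h_n^\top h_n+S_n^2g_n^\top g_n=h_{n-1}^\top h_{n-1}+S_n^2g_{n-1}^\top g_{n-1}\quad(n\ge1).\tag{3}$$
*Moreover, with $h_{-1}=0$, every multi-index $c$ satisfies*
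$$\|\partial^cg_n\|\le C_c\,r_n^{p+1-|c|},\qquad\|\partial^c(h_n-h_{n-1})\|\le C_c\,S_n\,r_n^{p+1-|c|}.\tag{4}$$
*The constant $C_c$ depends only on $c,p,d,q,\varrho$ and on bounds for the derivatives of $f$ of order at most $p+|c|$.*

The second lemma shrinks a normal vector by means of a discrete random choice with nearly minimal entropy.

**Lemma 4.2.** *Let $M\ge1$ be an integer and $\beta>M$. For every sufficiently small $\theta>0$ there are countably many $p_i>0$, $a_i\in\mathbb R^M$ and $\sigma_i\in(0,\theta]$ such that*
$$N(0,I_M)=\sum_ip_i\,N(a_i,\sigma_i^2I_M),\qquad\sum_ip_i\log(1/p_i)\le\beta\log(1/\theta).$$

Part (i) of Theorem 4.1 follows from Lemma 4.1 with $p=k$ and no shrinking. For part (ii) we take $p=k-1$, so that $h_n$ has only $D_{k-1}$ rows. The remainder at scale $r$ then has size $r^k$, which is too large by a factor $r^{-\alpha}$.

Part (i) reduces this remainder to $D_k$ dimensions, and Lemma 4.2 shrinks it by $r^\alpha$ at the cost of about $r^{-\alpha D_k}$ discrete choices. These choices can be stored in disjoint cubes of side $r$ in any dimension above $\alpha D_k$. Every step preserves the conditional distribution exactly.

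## 5 Conclusion

A measurable generator can use any noise dimension, but a smooth one cannot. For the Gaussian class $\mathcal N(d,q)$ and noninteger $s>1$, we have found the leading term of the required dimension as $d\to\infty$. A rate theorem that assumes a $C^s$ generator with $m$ fixed therefore excludes some models that would be infinitely smooth with more noise. This is a worst-case statement about smooth generators. It does not imply inconsistency of ReLU estimators, which obey no fixed Hölder bound.

Three questions remain. First, the reference distribution in Theorem 4.1(ii) is singular. For standard normal noise we know only that the coefficient of $qd^k/k!$ lies between $\alpha$ and $1$. Second, for fixed $d$, $q$ and $\alpha$ and growing $k$, our bounds have orders $k^{d-2}$ and $k^d$. Third, we do not know whether the upper bound extends to non-Gaussian conditional distributions.

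# Supplementary material

## A Proofs and additional technical details

### A.1 Proof of Theorem 3.1

Let $\pi(u)=(u^a)_{|a|=k}\in\mathbb R^N$. Call a finite list $Z$ of points of $\mathbb R^{d-1}$ *unisolvent* if every function on $Z$ has a unique interpolating polynomial of degree at most $k-1$. Such lists exist and form an open set. Let $L_z$, $z\in Z$, be the Lagrange basis, and put
$$I_Z\pi=\sum_{z\in Z}\pi(z)L_z,\qquad e_Z=\pi-I_Z\pi,\qquad\lambda(Z)=e_Z(0).$$

**Lemma A.1.** *The range of $\lambda$ contains a nonempty open set $O\subset\mathbb R^N$.*

*Proof.* After a translation of $Z$ we may assume that $L_z(0)\ne0$ for all $z\in Z$. Move the points with velocities $\dot z$. Differentiating $e_Z(z)=0$ gives $\dot e_Z(z)=-De_Z(z)\dot z$. Since $\dot e_Z$ has degree at most $k-1$,
$$\dot\lambda=-\sum_{z\in Z}L_z(0)\,De_Z(z)\dot z.$$
Suppose that $b\in\mathbb R^N$ is orthogonal to all these vectors. Then the gradient of $b^\top e_Z$ vanishes on $Z$. Its components have degree at most $k-1$, so they vanish identically. The degree-$k$ part $b^\top\pi$ is therefore zero, and $b=0$. Thus $\lambda$ is a submersion at $Z$. ∎

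**Construction.** Choose countably many tuples $(Z_1,\dots,Z_q)$ whose vectors $(\lambda(Z_i))_{i\le q}$ form a dense subset of $O^q$. List them as $(Z_{j1},\dots,Z_{jq})$, $j\ge1$, repeating each tuple infinitely often.

Choose $t_j\in(0,2^{-j})$ so small that $t_jZ_{ji}\subset[-1,1]^{d-1}$ for all $i$, and that all coefficients of the polynomials $t_j^k(I_{Z_{ji}}\pi)(u/t_j)$ are at most $2^{-j^2}$ in norm. This is possible because these polynomials have degree less than $k$. Let $\chi$ be smooth and supported in $(3/4,3/2)$, with $\chi(1)=1$. Define
$$f_i(u,w)=\pi(u)-\sum_{j\ge1}\chi(2^jw)\,t_j^k\,(I_{Z_{ji}}\pi)(u/t_j).$$

The series converges locally uniformly with all derivatives, so $f_i$ is smooth. For each $w$, the map $f_i(\cdot,w)$ is a nonzero polynomial. Hence $\Sigma$ is nonsingular almost everywhere. The functions $\chi(2^j\cdot)$ have disjoint supports, so
$$f_i(t_ju,2^{-j})=t_j^k\,e_{Z_{ji}}(u).\tag{5}$$

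**Proof of (2).** Fix one of the tuples $(Z_1,\dots,Z_q)$, and let $j\to\infty$ through the indices at which it occurs. Put
$$\phi_{ji}(u)=t_j^{-k}G_i\big(\eta,(t_ju,2^{-j})\big).$$
By (5), almost surely $\phi_{ji}$ vanishes on $Z_i$ for all these $j$ and all $i$. Also by (5),
$$(\phi_{ji}(0))_{i\le q}\sim N\big(0,\operatorname{diag}(|\lambda(Z_i)|^2)\big).\tag{6}$$

By Taylor's formula and continuity of the $k$th derivatives at the origin, on the finite set $Z_i\cup\{0\}$ we have
$$\phi_{ji}=(\text{a polynomial of degree at most }k-1)+\xi_i^\top\pi+o(1).$$
The functional $\phi\mapsto\phi(0)-\sum_{z\in Z_i}L_z(0)\phi(z)$ annihilates the first term and sends $\pi$ to $\lambda(Z_i)$. Therefore $\phi_{ji}(0)\to\lambda(Z_i)^\top\xi_i$ almost surely.

Summing over $i$ and using (6) gives $b^\top\xi\sim N(0,|b|^2)$ for $b=(\lambda(Z_i))_{i\le q}$. By density, this holds for all $b\in O^q$.

The last step is a standard form of the Cramér–Wold argument (compare Cuesta-Albertos, Fraiman and Ransford, 2007). Since $O^q$ contains a basis, $\xi$ has all exponential moments. The function $b\mapsto\mathbb Ee^{b^\top\xi}$ is thus real analytic on $\mathbb R^{qN}$. It equals $e^{|b|^2/2}$ on an open set, hence everywhere. This proves (2).

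For the response $(\tanh Y_i)_i$, the zeros are unchanged and (6) holds in the limit $j\to\infty$, which is all that was used.

**Proof of (i) and (ii).** For a $C^s$ generator, $\xi:\mathbb R^m\to\mathbb R^{qN}$ is locally $\alpha$-Hölder. Its image is $\sigma$-compact and has Hausdorff dimension at most $m/\alpha$. By (2), the image has full Lebesgue measure, so $m/\alpha\ge qN$. In case (ii) the same argument applies with exponent one. ∎

### A.2 Proofs of Corollaries 3.1 and 3.2

For $d=3$ we have $N=k+1$. The first assertion of Corollary 3.1 is Theorem 3.1(ii) with $k=m_0-1$.

For the second, let $f^{(k)}$ be the map constructed above for $d=3$ and $q=1$. Take disjoint balls in $\mathcal X$ with centers $x_k$, and smooth functions $\psi_k$ supported in these balls and equal to one near $x_k$. With independent $\eta^{(k)}\sim N(0,I_{k+1})$, set
$$G(\eta,x)=\sum_{k\ge1}\epsilon_k\psi_k(x)f^{(k)}(x-x_k)^\top\eta^{(k)}.$$
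Choose $\epsilon_k>0$ so that the $C^k$ norm of the $k$th term has root mean square at most $2^{-k}$. Then (S) holds, after discarding a null set of noise values.

Near $x_k$, the conditional distribution is that of Theorem 3.1, translated in $x$ and multiplied by $\epsilon_k$. The proof of that theorem uses only a neighborhood of the origin. A $C^\infty$ generator would therefore need $m\ge k+1$ for every $k$. ∎

Suppose that Corollary 3.2 fails. Then there are $G_j\in\mathcal G$ and $\tau_j\to0$ for which the distance tends to zero. By the Arzelà–Ascoli theorem, a subsequence of $G_j$ converges locally uniformly to a locally $C^s$ function $G$. It follows that $(X,G(\eta,X))\sim P^0$, so $G(\eta,x)\sim N(0,\Sigma(x))$ for almost every $x$. Both laws are weakly continuous in $x$, so this holds for every $x$. This contradicts Theorem 3.1(i). ∎

### A.3 Proof of Lemma 4.1

We use quadratic forms on Taylor coefficients that vary slowly with position and scale, in the spirit of the ellipsoids of Fefferman and Klartag (2009).

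**Step 1: definitions.** Write $\mathbb R^{D_p}=\bigoplus_{|a|\le p}\mathbb R^q$, and let $e$ be the inclusion of the block $a=0$. Put
$$J=(\partial^af/a!)_{|a|\le p}:\mathbb R^{D_p}\to\mathcal H,\qquad\Gamma=J^\top J,$$
$$\Lambda_n=\operatorname{diag}(r_n^{p+1-|a|}I_q),\qquad K_n=\Gamma+\Lambda_n^2,\qquad z_n=K_n^{-1}\Lambda_n^2e=e-K_n^{-1}\Gamma e.$$
Then $f=Je$. Define $g_n=(Jz_n,\ \Lambda_n(e-z_n))$. Expanding gives
$$g_n^\top g_n=e^\top(\Lambda_n^2-\Lambda_n^2K_n^{-1}\Lambda_n^2)e=f^\top f-e^\top\Gamma K_n^{-1}\Gamma e.\tag{7}$$

Next put
$$B_n=\sum_{j<n}(S_j^2-S_{j+1}^2)K_j^{-1}+S_n^2K_n^{-1},$$
so that $B_n-B_{n-1}=S_n^2(K_n^{-1}-K_{n-1}^{-1})$. Since $K_n\preceq K_{n-1}\preceq\varrho^{-2p-2}K_n$, we have
$$B_{n-1}\preceq B_n\preceq CB_{n-1},\qquad S_n^2K_j^{-1}\preceq CB_{n-1}\quad(j=n-1,n).\tag{8}$$

Finally, define
$$V_0=B_0^{1/2},\qquad H_n=(V_{n-1}^{-\top}B_nV_{n-1}^{-1})^{1/2},\qquad V_n=H_nV_{n-1},\qquad h_n=V_n\Gamma e.$$
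Then $V_n^\top V_n=B_n$. Together with (7), this proves (3). The bound (4) for $h_0$ is immediate because $I\preceq K_0\preceq CI$.

**Step 2: local coordinates.** Fix $x_0$. For a smooth field $A$, write $A=O_n(b)$ if
$$\|\partial^cA(x_0)\|\le C_c\,b\,r_n^{-|c|}\quad\text{for all }c,$$
with constants as in the lemma. Such bounds multiply, and $O_j(b)$ implies $O_n(b)$ for $j\le n$. If $A=O_n(1)$ and $\|A(x_0)^{-1}\|\le C$, then $A^{-1}=O_n(1)$. If $A$ is also positive definite, then $A^{1/2}=O_n(1)$.

Let $T(y)$ have $(b,a)$ block $\binom ba y^{b-a}I_q$ for $b\ge a$, and zero otherwise. Then $T(y)^{-1}=T(-y)$ and $\Lambda_nT(y)=T(y/r_n)\Lambda_n$. Abbreviate $T=T(x-x_0)$, and set
$$\tilde J=JT^{-1},\qquad\tilde\Lambda_n=\Lambda_nT^{-1}=T\big((x_0-x)/r_n\big)\Lambda_n,$$
$$\tilde K_n=T^{-\top}K_nT^{-1},\qquad\tilde B_n=TB_nT^\top,\qquad\tilde V_n=V_nT^\top.$$

The block $\tilde J_a(x)$ is the Taylor polynomial of $\partial^af/a!$ of degree $p-|a|$ at $x$, evaluated at $x_0$. Hence $\tilde J_a(x)-J_a(x_0)=O(|x-x_0|^{p+1-|a|})$. The derivatives of this difference at $x_0$ vanish below order $p+1-|a|$, and the others are bounded. As $r_n\le1$,
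$$(\tilde J-J(x_0))\Lambda_n^{-1}=O_n(1).$$

Introduce the constant matrices $U_n=K_n(x_0)^{-1/2}$ and $Q_n=B_n(x_0)^{-1/2}$. Both $J(x_0)U_n$ and $\Lambda_nU_n$ are contractions, so
$$\tilde JU_n=O_n(1),\qquad\tilde\Lambda_nU_n=O_n(1).\tag{9}$$
Thus $U_n\tilde K_nU_n$ is $O_n(1)$ and equals $I$ at $x_0$. It follows that
$$\tilde K_n^{-1}=U_n\,O_n(1)\,U_n,\qquad Tz_n=r_n^{p+1}\tilde K_n^{-1}\tilde\Lambda_n^\top e=U_n\,O_n(r_n^{p+1}).\tag{10}$$
Since $Jz_n=\tilde JTz_n$, $\Lambda_nz_n=\tilde\Lambda_nTz_n$ and $\Lambda_ne=r_n^{p+1}e$, equations (9) and (10) prove the bound for $g_n$.

**Step 3: derivatives of $V_n$.** By (10), the symmetric matrix $\partial^c(\tilde K_j^{-1})(x_0)$ lies between $\pm C_cr_j^{-|c|}K_j(x_0)^{-1}$. Summing with the nonnegative weights that define $B_n$ gives $Q_n\tilde B_nQ_n=O_n(1)$.

Put $W_n=(Q_n\tilde B_nQ_n)^{1/2}Q_n^{-1}$. Then $W_nQ_n$ and its inverse are $O_n(1)$. Also $W_n^\top W_n=\tilde B_n=\tilde V_n^\top\tilde V_n$, so $\tilde V_n=R_nW_n$ for an orthogonal field $R_n$, and $R_0=O_0(1)$.

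By (8), the field $F_n=W_nW_{n-1}^{-1}$ and its inverse are $O_n(1)$. Substitution in the recursion for $V_n$ yields
$$H_n=R_{n-1}(F_n^\top F_n)^{1/2}R_{n-1}^\top,\qquad R_n=R_{n-1}\Theta_n,\qquad\Theta_n=(F_n^\top F_n)^{1/2}F_n^{-1}.$$
Each $\Theta_j$ is orthogonal and $O_j(1)$. Apply Leibniz's rule to $R_n=R_0\Theta_1\cdots\Theta_n$. In each term at most $|c|$ factors are differentiated, and the others have norm one. Hence
$$\|\partial^cR_n(x_0)\|\le C_c\Big(\sum_{j\le n}r_j^{-1}\Big)^{|c|}\le C_c'\,r_n^{-|c|}.$$
Therefore $H_n$, $\tilde V_nQ_n$ and $(\tilde V_nQ_n)^{-1}$ are all $O_n(1)$.

**Step 4: the increments.** Using $H_n-I=(H_n+I)^{-1}(H_n^2-I)$, we obtain
$$\begin{aligned}h_n-h_{n-1}&=(H_n+I)^{-1}V_{n-1}^{-\top}(B_n-B_{n-1})\Gamma e\\&=S_n^2\,(H_n+I)^{-1}(\tilde V_{n-1}Q_{n-1})^{-\top}\,Q_{n-1}T(z_{n-1}-z_n).\end{aligned}$$
By (8), $\|Q_{n-1}U_j\|\le C/S_n$ for $j=n-1,n$. By (10), the last display is therefore $O_n(S_nr_n^{p+1})$. As $x_0$ was arbitrary, (4) follows. ∎

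### A.4 Proof of Lemma 4.2

Let $\gamma_t$ be the density of $N(0,tI_M)$. Fix $\epsilon\in(0,1/4]$ with $M(1+4\epsilon)<\beta$. For $j\ge1$ define
$$\mathcal T_jW(y)=\sum_{b\in\kappa\theta^j\mathbb Z^M}(\kappa\theta^j)^M\,W(b)\,\gamma_{\theta^{2j}}(y-b).$$
Choose $\kappa>0$ so small that $\|\mathcal T_j1-1\|_\infty\le\epsilon/10$. By scaling, this choice does not depend on $j$ or $\theta$. For bounded Lipschitz $W$,
$$\|\mathcal T_jW-W\|_\infty\le\frac{\epsilon}{10}\|W\|_\infty+C\theta^j\operatorname{Lip}(W),\qquad\operatorname{Lip}(\mathcal T_jW)\le C\theta^{-j}\|W\|_\infty.$$
Constants in this proof do not depend on $j$ or $\theta$.

Set $\rho_0=1$, $W_{j+1}=\rho_j-\epsilon^{j+1}$ and $\rho_{j+1}=\rho_j-\mathcal T_{j+1}W_{j+1}$. We claim that $\|\rho_j-\epsilon^j\|_\infty\le\epsilon^j/4$ for all $j$ if $\theta$ is small. The claim at index $j$ gives
$$\epsilon^j/2\le W_{j+1}\le5\epsilon^j/4.\tag{11}$$
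If the claim holds up to $j$ and $\theta\le\epsilon/2$, then
$$\operatorname{Lip}(\rho_j)\le C\sum_{i=1}^j\epsilon^{i-1}\theta^{-i}\le C'\epsilon^{j-1}\theta^{-j}.$$
Consequently
$$\|\rho_{j+1}-\epsilon^{j+1}\|_\infty=\|W_{j+1}-\mathcal T_{j+1}W_{j+1}\|_\infty\le\epsilon^{j+1}/8+C''\theta\epsilon^{j-1}.$$
This closes the induction when $\theta\le\epsilon^2/(8C'')$.

We conclude that $1=\sum_{j\ge1}\mathcal T_jW_j$. Multiply by $\gamma_1$ and use the identity
$$\gamma_1(y)\gamma_t(y-b)=\gamma_{1+t}(b)\,\gamma_{t/(1+t)}\big(y-b/(1+t)\big).$$
This gives the required mixture, indexed by $i=(j,b)$, with
$$p_i=(\kappa\theta^j)^MW_j(b)\gamma_{1+\theta^{2j}}(b),\qquad a_i=\frac{b}{1+\theta^{2j}},\qquad\sigma_i^2=\frac{\theta^{2j}}{1+\theta^{2j}}.$$

Draw $(j,b)$ from $(p_i)$. Comparing second moments gives $\mathbb E|a_i|^2\le M$, so $\mathbb E|b|^2\le4M$. Level $j$ has mass at most $\|\mathcal T_jW_j\|_\infty\le2\epsilon^{j-1}$, so $\mathbb Ej\le1+4\epsilon$. By (11),
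$$\log(1/p_i)\le Mj\log(1/\theta)+C(j+|b|^2).$$
The entropy is therefore at most $M(1+4\epsilon)\log(1/\theta)+C$, which is at most $\beta\log(1/\theta)$ for small $\theta$. ∎

### A.5 Proof of Theorem 4.1

We use two elementary facts about a function $A$ on a convex set and $0<r\le1$. First, if $\|\partial^cA\|\le br^{-|c|}$ for $|c|\le k+1$, then $\|A(r\,\cdot)\|_{C^s}\le Cb$ on the dilated domain. Second, $\|A\|_{C^s}\le r^{-s}\|A(r\,\cdot)\|_{C^s}$.

**Part (i).** Apply Lemma 4.1 to $f$ from (1), with $p=k$, $\varrho=1/2$ and $S_n\equiv1$. By (4), $\|h_n-h_{n-1}\|_{C^s}\le Cr_n^{k+1-s}$, so $h_n$ converges in $C^s$ to some $h$. By (3), $h_n^\top h_n+g_n^\top g_n=f^\top f$, and $g_n\to0$. Hence $h^\top h=f^\top f$, and $G=\mu+h^\top\eta$ is the required generator.

This argument applies to any smooth $f$ on any cube. The bound on $\|h\|_{C^s}$ depends only on $s,d,q$ and on bounds for the derivatives of $f$ up to order $2k+1$.

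**Part (ii), Step 1: parameters.** Put $M=D_k$ and $m_1=\lfloor\alpha M\rfloor+1$. Choose $\alpha'>\alpha$ and $\beta>M$ with $\alpha'\beta<m_1$. Take $\theta\in(0,1)$ so small that Lemma 4.2 applies and
$$\frac{\beta}{m_1}\log\frac1\theta+\log4<\frac1{\alpha'}\log\frac1\theta.\tag{12}$$
Put $\varrho=\theta^{1/\alpha'}$ and $r_n=\varrho^n$, so that $\theta^n=r_n^{\alpha'}$.

Let $g_n$ be given by Lemma 4.1 with $p=k-1$. By (4), the derivatives of $r_n^{-k}g_n(r_n\,\cdot)$ on $\mathcal X/r_n$ are bounded uniformly in $n$. The argument for part (i) therefore gives $M\times q$ matrix fields $\bar g_n$ with
$$\bar g_n^\top\bar g_n=g_n^\top g_n,\qquad\|\bar g_n(r_n\,\cdot)\|_{C^s}\le Cr_n^k.$$

For a word $\mathbf i=(i_1,\dots,i_n)$ in the indices of Lemma 4.2, put $S_j=\sigma_{i_1}\cdots\sigma_{i_j}\le\theta^j$. Let $h_0,\dots,h_n$ be the corresponding fields of Lemma 4.1. For $n\ge1$ define the $q\times(1+D_{k-1})$ matrix field
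$$A_{\mathbf i}=\big(S_{n-1}\bar g_{n-1}^\top a_{i_n},\ \ (h_n-h_{n-1})^\top\big).$$
With a constant independent of the word,
$$\|A_{\mathbf i}(r_n\,\cdot)\|_{C^s}\le C(1+|a_{i_n}|)\,r_n^{k+\alpha'}.\tag{13}$$

**Step 2: an exact sampler.** Let $\omega=(i_1,i_2,\dots)$ be i.i.d. with law $(p_i)$, and write $\omega|n$ for its prefix of length $n$. Let $\zeta\sim N(0,I_{D_{k-1}})$ be independent of $\omega$. Set
$$Y(x)=\mu(x)+h_0(x)^\top\zeta+\sum_{n\ge1}A_{\omega|n}(x)\begin{pmatrix}1\\\zeta\end{pmatrix}.\tag{14}$$
By (13) and $\mathbb E|a_{i_n}|^2\le M$, the $C^s$ norm of the $n$th term has root mean square $O(r_n^{\alpha'-\alpha})$. The series thus converges almost surely in $C^s$, and $\mathbb E\|Y\|_{C^s}^2<\infty$.

We claim that $Y(x)\sim N(\mu(x),\Sigma(x))$. The argument is a discrete analogue of stochastic localization (Eldan, 2013). Fix $x$, take an independent $\zeta'\sim N(0,I_M)$, and put
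$$\mu_n=\mu+\sum_{j=1}^nS_{j-1}\bar g_{j-1}^\top a_{i_j},\qquad Y_n=\mu_n+h_n^\top\zeta+S_n\bar g_n^\top\zeta'.$$
By (3), $Y_0\sim N(\mu,\Sigma)$. Given $\omega|n$, the vector $Y_n$ is Gaussian. By (3) again, it has the same law as
$$\mu_{n-1}+h_{n-1}^\top\zeta+S_{n-1}\bar g_{n-1}^\top(a_{i_n}+\sigma_{i_n}\zeta').$$
By Lemma 4.2, $a_{i_n}+\sigma_{i_n}\zeta'$ is standard normal, and it is independent of $(i_1,\dots,i_{n-1},\zeta)$. Hence $Y_n$ and $Y_{n-1}$ have the same law. Since $Y_n\to Y(x)$ almost surely, the claim follows.

**Step 3: encoding $\omega$ in $\mathbb R^{m_1}$.** We use nested cubes and plateau functions, a device that goes back to Whitney (1935) and Kaufman (1979).

Choose dyadic subcubes of $[0,1]^{m_1}$ with disjoint interiors, the $i$th having side in $(p_i^{1/m_1}/2,\ p_i^{1/m_1}]$. Their volumes sum to at most one, so they can be placed in order of decreasing size. Let $C_i$ be the concentric cube of half the side. Its side satisfies $\ell_i\ge p_i^{1/m_1}/4$.

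Composing the similarities $[0,1]^{m_1}\to C_i$ gives nested cubes $C_{\mathbf i}$ of side $\ell_{\mathbf i}=\ell_{i_1}\cdots\ell_{i_n}$. For words of equal length, the doubled cubes $2C_{\mathbf i}$ have disjoint interiors. Let $\varphi_{\mathbf i}$ be a rescaled copy of a fixed smooth bump, equal to one on $C_{\mathbf i}$ and supported in the interior of $2C_{\mathbf i}$. Let $\iota(\omega)$ be the point common to all the cubes $C_{\omega|n}$.

For an integer $\nu\ge1$, call a word of length $n$ *$\nu$-good* if
$$\ell_{\mathbf i}\ge r_n/\nu\qquad\text{and}\qquad|a_{i_n}|\le\nu n.$$
By Lemma 4.2 and (12), $\mathbb E\log(1/\ell_{i_1})<\log(1/\varrho)$. The strong law of large numbers and the Borel–Cantelli lemma show that, almost surely, there is a $\nu$ for which all prefixes of $\omega$ are $\nu$-good. Let $\nu(\omega)$ be the least one.

Define
$$A^{(\nu)}(y,x)=\sum_{n\ge1}\ \sum_{\substack{\mathbf i\ \nu\text{-good}\\\text{of length }n}}\varphi_{\mathbf i}(y)A_{\mathbf i}(x).$$
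Each inner sum is finite and its terms have disjoint supports, so its $C^s$ norm is at most twice the largest norm of a term. For a $\nu$-good word, $\|\varphi_{\mathbf i}(r_n\,\cdot)\|_{C^s}\le C_\nu$. By (13), the $n$th inner sum therefore has $C^s$ norm at most $C_\nu'\,n\,r_n^{\alpha'-\alpha}$. This is summable, so $A^{(\nu)}\in C^s(\mathbb R^{m_1}\times\mathcal X)$. It vanishes for $y\notin[0,1]^{m_1}$.

Let $e_1$ be the first coordinate vector of $\mathbb R^{m_1}$, and set
$$G((y,\zeta),x)=\mu(x)+h_0(x)^\top\zeta+\sum_{\nu\ge1}A^{(\nu)}(y-2\nu e_1,x)\begin{pmatrix}1\\\zeta\end{pmatrix}.$$
The sum is locally finite, so $G$ is locally $C^s$. Take
$$\eta=\big(\iota(\omega)+2\nu(\omega)e_1,\ \zeta\big)\in\mathbb R^{m_1+D_{k-1}}.$$
Its law depends only on $s,d,q$. At this point only the term $\nu=\nu(\omega)$ contributes, and within it exactly the prefixes of $\omega$ contribute, each with weight one. Hence $G(\eta,x)$ equals the series (14) almost surely, and Step 2 completes the proof. ∎
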